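# A Cube-Root Law for the Fleet Size in Continuous Time Inventory Routing with Out-and-Back Routes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Continuous Time Inventory Routing Problem with Out-and-Back Routes (CIRP-OB), $m$ vehicles make direct deliveries to customers that have limited storage, consume a product at constant rates, and must never run out. Even feasibility is NP-hard. We determine the exponent of the number of spare vehicles that makes the problem tractable. Let $K$ be the largest number of loads that a customer consumes during the horizon, and let $\lambda=\log_2(K+\text{input length})$. We give a randomized algorithm whose expected running time is polynomial in $K$ and the input length. For any instance that is feasible with $m$ vehicles, it finds a plan with $m+O(\lambda m^{1/3})$ vehicles that costs at most $1+m^{-2/3}$ times the optimum for $m$ vehicles. Conversely, for every fixed $\delta>0$, finding a plan of any cost with $m+m^{1/3-\delta}$ vehicles is NP-hard, even when $K=O(m)$ and $\lambda=O(\log m)$. More generally, the exponent is $\gamma/2$ for a cost factor $1+m^{-\gamma}$ with $2/3\le\gamma\le1$, and it is $1/2$ when no increase in cost is allowed.

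## 1 Introduction

Inventory routing in continuous time arises in the distribution of industrial gases. Tanks drain around the clock, so the time of a delivery determines how much can be delivered and when the next delivery is due. The simplest version of the problem allows one customer per route. Customers then interact only through the fleet that they share.

Lagos, Boland and Savelsbergh (2022) introduced this version, the CIRP-OB. They proved that it is strongly NP-hard and developed a Dynamic Discretization Discovery (DDD) algorithm for it. They also found that the linear relaxation of the time indexed formulation is weak, and that inequalities counting the visits in a time interval are their most effective remedy. Their work leaves open how closely an efficient algorithm can approach the optimum.

Since feasibility is hard, an efficient algorithm must relax some constraint. Travel times, tank sizes and usage rates are largely beyond a supplier's control, but vehicles can be rented. We therefore keep all other constraints exact and ask how many *spare vehicles* are needed to compete with the best plan for $m$ vehicles, whose cost we denote by $\mathrm{OPT}(m)$.

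Bin packing suggests a logarithmic answer, and independent randomized rounding suggests $\sqrt m$. The answer turns out to be a cube root. Table 1 gives the full trade-off with cost.

| Allowed cost | Spare vehicles that suffice | NP-hard for every fixed $\delta>0$ |
|---|---|---|
| unrestricted | $O(m^{1/3}\lambda^{2/3}+\lambda)$ | $m^{1/3-\delta}$ |
| $(1+m^{-\gamma})\,\mathrm{OPT}(m)$, $\ \frac23\le\gamma\le1$ | $O(\lambda m^{\gamma/2})$ | $m^{\gamma/2-\delta}$ |
| $\mathrm{OPT}(m)$ | $O(\sqrt{m\lambda}+\lambda)$ | $m^{1/2-\delta}$ |

Table 1: Results summary. The algorithm is randomized and runs in expected time polynomial in $K$ and the input length. On the hard instances this is polynomial time, and $\lambda=O(\log m)$.

To obtain these results, we

- show that the visit inequalities characterize feasibility for a single customer, and compute a lower bound from polynomially many dynamically discovered time points;
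- round the resulting fractional plan by cutting it into blocks that can be scheduled independently, at the price of a few extra visits; and
- prove matching hardness by running many copies of a packing problem at slightly different usage rates.

Section 2 reviews related work, and Section 3 defines the problem and states the theorems. Section 4 treats the visit conditions, Section 5 the lower bound model, and Section 6 the construction of feasible plans. Section 7 proves hardness, and Section 8 discusses open questions. The longer proofs are in Appendix A.

## 2 Literature Review

Continuous time inventory routing goes back to Bell et al. (1983). Lagos et al. (2020, 2022) approach it through the DDD method of Boland et al. (2017), without polynomial bounds on the running time. Gallego and Simchi-Levi (1990) and Li et al. (2010) compare direct deliveries with other strategies in the long run. Approximation algorithms for inventory routing, such as that of Bosman and Olver (2020), concern period models without a fleet constraint. Baller et al. (2020) study the complexity of variants in which routing is easy. We know of no earlier approximation guarantee for the CIRP-OB.

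The closest scheduling model is windows, or pinwheel, scheduling, in which each job must recur within a given time. For unit-length jobs, Bar-Noy and Ladner (2003) approximate the number of machines within an additive logarithm. For arbitrary lengths, Bar-Noy et al. (2012) give an 8-approximation. For unit jobs on one machine, Kleinberg and Mishra (2026) prove NP-hardness and give an approximation scheme that relaxes the periods, and Fotakis et al. (2026) prove PSPACE-completeness. These models have an infinite horizon and no delivery quantities or costs.

Customers with a single visit resemble jobs with time windows, for which machine minimization is studied by Chuzhoy et al. (2004). With a common window the problem is bin packing. There an additive $O(\log m)$ is achievable (Hoberg and Rothvoss 2017), and a recent preprint shows that every additive constant is NP-hard (OpenAI 2026). Our results show that repeated deliveries make the additive error polynomial in $m$.

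Several of our tools are known:

- The lower bound is computed by multiplicative weights (Plotkin et al. 1995).
- Rounding cumulative counts is standard for interval constraints (see Bartholdi et al. 1980).
- Rounding by repeated halving is due to Lovász et al. (1986), and Eisenbrand et al. (2013) connected packing with the discrepancy of permutations.
- Lemma 1 adapts the argument of Spencer et al. (2001) for permutations, using the algorithm of Lovett and Meka (2015).
- The $\sqrt{m\lambda}$ bound is a form of randomized rounding (Raghavan and Thompson 1987).
- Charikar et al. (2011) amplify a hardness gap through orthogonality.
- Our usage rates come from a theorem of Bourgain (1989), derandomized by a product construction in the spirit of Indyk and Szarek (2010).

## 3 The CIRP-OB with Spare Vehicles

We use the model of Lagos et al. (2022). The horizon is $[0,H]$, and the vehicles are identical, with capacity $Q$. Customer $i\in\{1,\dots,n\}$ has usage rate $u_i$, storage capacity $C_i$, initial inventory $I_i^0\in[0,C_i]$, and one-way travel time $\tau_i$ and cost $c_i$. All data are rational and, except possibly $I_i^0$, positive.

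A *visit* to customer $i$ is an interval $[v,w]\subseteq[\tau_i,H-\tau_i]$, possibly a single point. During a visit, a vehicle hands over at most $Q$ units in one or more instantaneous deliveries. The corresponding *trip* occupies the vehicle during $[v-\tau_i,w+\tau_i)$ and costs $2c_i$. In a *plan*, the visits to each customer are pairwise disjoint, and its inventory stays in $[0,C_i]$.

The *load* of a set of trips at time $t$ is the number of them in progress at $t$. Since trips are intervals, the number of vehicles that a plan needs equals its maximum load. We set $\mathrm{OPT}(m)=\infty$ if no plan uses at most $m$ vehicles, and we define

$$K=\max_i\left\lceil\frac{Hu_i}{\min\{C_i,Q\}}\right\rceil,\qquad \lambda=\log_2(K+\text{input length}).$$

**Theorem 1.** *There is a randomized algorithm that takes an instance, a fleet size $m$ and a rational $\varepsilon\in[0,1]$, and runs in expected time polynomial in $K$ and the input length. It either proves that $\mathrm{OPT}(m)=\infty$, or returns a plan of cost at most $(1+\varepsilon)\mathrm{OPT}(m)$ with at most $m+D$ vehicles, where*

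*(a) $D=O\big(\min\{\sqrt{m\lambda}+\lambda,\ \lambda\sqrt K\}\big)$ if $\varepsilon=0$;*

*(b) $D=O\big(m^{1/3}\lambda^{2/3}+\lambda/\sqrt\varepsilon\big)$ if $\varepsilon>0$.*

**Theorem 2.** *Fix rationals $\gamma\in[2/3,1]$ and $\delta\in(0,1/3)$. It is NP-hard to distinguish between the following two cases.*

- *Yes: some plan uses at most $m$ vehicles and costs at most $mH$.*
- *No: no plan uses at most $m+m^{\gamma/2-\delta}$ vehicles and costs at most $(1+m^{-\gamma})mH$.*

*This holds for instances with $c_i=\tau_i$, $m\le n$, $K=O(m)$, and input length polynomial in $m$.*

When $c_i=\tau_i$, a plan with $m+D$ vehicles costs at most $(m+D)H$. For $\gamma=2/3$, the cost condition in the No case is therefore redundant. Table 1 follows. Running the algorithm with $\varepsilon=1$ for $m=1,2,\dots$ until it returns a plan gives the following result on fleet sizing.

**Corollary 1.** *Let $m^*$ be the smallest feasible fleet size. A plan with $m^*+O((m^*)^{1/3}\lambda^{2/3}+\lambda)$ vehicles can be found in expected time polynomial in $K$ and the input length. For every fixed $\delta>0$, finding one with $m^*+(m^*)^{1/3-\delta}$ vehicles is NP-hard, even when $K$ is polynomially bounded.*

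## 4 Visit Conditions

We first eliminate the delivery quantities. Fix a customer, drop its index, and measure product in units of time:

$$a=I^0/u,\qquad s=C/u,\qquad q=Q/u .$$

A *list* is a sequence of visits $[v_1,w_1],\dots,[v_k,w_k]$ in which both $v_j$ and $w_j$ are nondecreasing. Its visits may overlap. We put $v_{k+1}=H$.

**Definition 1.** *A list is **covering** if, for all $0\le t'<t\le H$, the open interval $(t',t)$ meets at least $r(t',t)$ of its visits, where*

$$r(0,t)=\left\lceil\frac{t-a}{q}\right\rceil,\qquad r(t',t)=\left\lceil\frac{t-t'-s}{q}\right\rceil\quad\text{for }t'>0 .$$

*A **schedule** is a covering list whose visits are pairwise disjoint.*

These conditions are continuous time versions of the valid inequalities (14) and (15) of Lagos et al. (2022). They are sufficient as well as necessary.

**Proposition 1.** *A list is covering if and only if there are numbers $\rho_0,\dots,\rho_k$ with*

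$$\rho_0\le a,\qquad \rho_j\le\min\{\rho_{j-1}+q,\ w_j+s\}\ \ (j\ge1),\qquad v_{j+1}\le\rho_j\ \ (j\ge0). \tag{1}$$

*A list of disjoint visits admits feasible delivery quantities if and only if it is covering.*

Here $\rho_j$ represents the time until which the first $j$ visits keep the customer supplied. A plan is thus a choice of one schedule per customer.

Let $\bar n=3nK$. In Sections 4–6, we rescale time so that $H$ and all $\tau_i,a_i,s_i,q_i$ are integer multiples of $\bar n$. The encoding length remains polynomial.

**Proposition 2.** *If $\mathrm{OPT}(m)<\infty$, then some optimal plan has integer visit times and at most $3K$ visits per customer.*

In particular, we may assume that $m\le\bar n$. Both propositions are proved in Appendix A.

## 5 Lower Bound Model

Let $\mathcal S_i$ be the set of integer schedules for customer $i$ with at most $3K$ visits. Write $c(S)$ for the cost of a schedule $S$ and $L_S(t)$ for its load. For a step function $y\ge0$ with integer breakpoints, consider the linear program

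$$
\begin{aligned}
\mathrm{LP}(y):\quad\min\ &\sum_i\sum_{S\in\mathcal S_i}c(S)\,x_S\\
\text{s.t. }&\sum_i\sum_{S\in\mathcal S_i}x_S\int_0^H yL_S\le m\int_0^H y,\\
&\sum_{S\in\mathcal S_i}x_S=1\quad\text{for all } i,\qquad x\ge0 .
\end{aligned}
$$

By Proposition 2, its value is at most $\mathrm{OPT}(m)$. The breakpoints of $y$ act as a partial time discretization.

**Proposition 3.** *In time polynomial in $K$ and the input length, one can either prove that $\mathrm{OPT}(m)=\infty$, or find a power of two $M$ and, for each customer $i$, $M$ schedules from $\mathcal S_i$, with repetition allowed. Together, these schedules cost at most $M\cdot\mathrm{OPT}(m)$ and have load at most $M(m+2)$ at all times. The number $M$ is polynomially bounded.*

*Sketch of Proof.* We solve $\mathrm{LP}(y)$ by dynamic programming, add the start and end times of the selected trips to the discretization, and raise $y$ where the load is high. After polynomially many iterations we average the solutions. The full proof is in Appendix A. □

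## 6 Finding Feasible Solutions

We now reduce the $M$ schedules of each customer to one. Every random step below has a success condition that can be checked, and is repeated until it succeeds.

### 6.1 Merging Schedules

Sort the arrival times of a customer's $M$ schedules, sort the departure times separately, and pair the $j$th arrival with the $j$th departure. We call the result the customer's *merged list*. It has the same cost and load as the $M$ schedules together.

**Proposition 4.** *(i) A sublist of the merged list that contains at least one of every $M$ consecutive visits is covering. (ii) Visits whose positions in the merged list differ by at least $M$ are disjoint.*

*Proof.* The number of visits meeting $(t',t)$ is the number of arrivals before $t$ minus the number of departures by $t'$. Merging preserves this number, so it is at least $Mr(t',t)$. These visits are consecutive in the merged list, which proves (i).

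Likewise, at most $M$ visits contain any given point. If visits $j<j'$ intersect, then all of $j,\dots,j'$ contain $v_{j'}$, so $j'-j<M$. □

### 6.2 Rounding Blocks

A *block* is a set of consecutive visits in a merged list. We round all blocks together, using the following lemma, which is proved in Appendix A.

**Lemma 1.** *Let $\varphi_1,\dots,\varphi_p$ be functions of time with values in $\{-1,0,1\}$, each a sum of at most $b$ steps $\pm\mathbf 1_{[t,\infty)}$. In expected time polynomial in $p$ and $b$, one can find signs $\chi_j$ with $\|\sum_j\chi_j\varphi_j\|_\infty=O(\sqrt b\,\log 2p)$.*

**Proposition 5.** *Consider blocks with no visit in common, each with at most $BM$ visits for an integer $B$. In expected polynomial time, one can select from each block the visits in one residue class of positions modulo $M$, so that:*

- *the selected visits cost at most $1/M$ times as much as all the blocks;*
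- *their load is at most $m+O\big(\min\{\lambda\sqrt B,\ \sqrt{m\lambda}+\lambda\}\big)$.*

*Proof.* For $M'=M,M/2,\dots,2$, we keep either the odd-numbered or the even-numbered surviving visits of each block. Before this step a block has at most $BM'$ visits. Let $L$ be the current total load, and let $\mu=\|L\|_\infty/M'$. Initially $\mu\le m+2$.

For block $j$, let $\varphi_j$ be the load of its odd trips minus the load of its even trips. The trips in progress at any time are consecutive, so $\varphi_j$ has values in $\{-1,0,1\}$. A choice of signs $\chi$ leaves the load $(L+\sum_j\chi_j\varphi_j)/2$. Hence $\mu$ increases by at most $\|\sum_j\chi_j\varphi_j\|_\infty/M'$. Reversing all signs preserves this bound and exchanges the kept and discarded visits, so we can always keep at most half of the cost.

With the signs of Lemma 1, $\mu$ increases by $O(\lambda\sqrt{B/M'})$. These increases sum to $O(\lambda\sqrt B)$.

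Alternatively, choose the signs at random. At most $\mu M'$ of the $\varphi_j$ are nonzero at any time, and only polynomially many times need to be considered. Hoeffding's inequality gives $\|\sum_j\chi_j\varphi_j\|_\infty=O(\sqrt{\mu M'\lambda})$ with probability at least $1/2$. Then $\sqrt\mu$ increases by $O(\sqrt{\lambda/M'})$, and the final load is at most $(\sqrt{m+2}+O(\sqrt\lambda))^2$. □

### 6.3 Linking Blocks

Short blocks can be rounded more accurately. However, adjacent blocks may select different residues and leave the customer short between them. We prevent this with extra visits. An extra visit may overlap a neighbor, which the next lemma corrects. Its proof is in Appendix A.

**Lemma 2.** *Let $2\tau<H$. Consider a covering list with integer times in which overlaps occur only within disjoint pairs of consecutive visits. It can be turned into a schedule by changing only these pairs. For each pair there is a point $x$ common to its two visits such that each new visit lies in the union of the old one and $[x-\frac13,x+\frac13]$.*

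*Proof of Theorem 1.* Apply Proposition 3. Unless it proves infeasibility, let $Mz$ be the total cost of its schedules, so that $z\le\mathrm{OPT}(m)$.

(a) Treat each merged list as one block and apply Proposition 5 with $B=3K$. By Proposition 4, the selected visits form a plan.

(b) Let $B=\max\{\lceil4/\varepsilon\rceil,\lceil(m/\lambda)^{2/3}\rceil\}\ge4$. A merged list with at most $BM$ visits forms one block. For each longer list, choose an offset $o$ independently and uniformly modulo $BM$. The visits at positions congruent to $o$ or $o+M$ are called *links*. We discard those at positions congruent to $o+1,\dots,o+M-1$. The remaining maximal runs are the blocks.

Each visit of a long list is a link with probability $2/(BM)$. By Markov's inequality, the links cost at most $4z/B\le\varepsilon z$ with probability at least $1/2$.

Suppose that $n_i$ trips of the long list $i$ are in progress at time $t$. They are consecutive. The number of them in either class of links is therefore $\lfloor n_i/(BM)\rfloor$ plus a Bernoulli variable, and has mean $n_i/(BM)$. Moreover, $\sum_in_i\le M(m+2)$. Chernoff's bound shows that, with probability at least $3/4$, the links have load $O(m/B+\lambda)$ at all times. Fix offsets for which both the cost bound and the load bound hold.

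Keep all links and apply Proposition 5 to the blocks. The cost is at most $(1+\varepsilon)z$. Any $M$ consecutive visits of a merged list either include a link or lie in one block. By Proposition 4(i), every customer receives a covering list.

By Proposition 4(ii), an overlap can occur only between a link and the nearest selected visit of the adjacent block. The links on the two sides of a block are $(B-1)M\ge2M$ positions apart, so these pairs are disjoint. A customer with a long list has a schedule with two visits, so $2\tau<H$ and Lemma 2 applies.

A corrected pair adds load at time $t$ only if its link's trip was in progress at $t-\frac13$ or $t+\frac13$. The corrections therefore add $O(m/B+\lambda)$ to the load. In total,

$$D=O(\lambda\sqrt B+m/B)=O(m^{1/3}\lambda^{2/3}+\lambda/\sqrt\varepsilon).\qquad\square$$

## 7 Hardness of Using Fewer Spare Vehicles

The idea of the reduction is as follows. A customer that receives full truckloads generates a periodic minimum demand for vehicles. Fitting the phases of several such customers together is a packing problem, and an infeasible packing leaves a small periodic excess.

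We run $\nu$ copies of the packing problem at slightly different usage rates. Their excesses are nearly orthogonal and add up to about $\sqrt\nu$. To cancel them, a plan must keep changing phases by sending partly empty vehicles. If trips take time about $R$, this requires about $R$ spare vehicles. The fleet has size about $\nu R$, and the choice $R\approx\sqrt\nu$ gives the cube root.

Throughout this section and its proofs, $e(x)=\exp(2\pi\sqrt{-1}\,x)$, and implied constants depend only on $\delta$.

### 7.1 Packing on a Circle

We reduce from the following problem. Given positive integers $b_i$, $i\in I$, with sum $k\beta$, can they be split into $k$ sets of sum $\beta$? It contains 3-PARTITION, so it is NP-hard with unary data (Garey and Johnson 1979).

Let $P=k(\beta+1)$, so that $|I|+k\le P$. Let $W$ be the 1-periodic indicator of the $k$ *windows* $[l/k,\ l/k+\beta/P)$, $0\le l<k$. Let $\psi_i$ be the 1-periodic indicator of $[1-b_i/P,1)$. For $\theta\in\mathbb R^I$, define

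$$g_\theta(x)=\sum_{i\in I}\psi_i(x+\theta_i)-W(x).$$

**Lemma 3.** *The Fourier coefficients satisfy $\hat g_\theta(0)=0$ and $|\hat g_\theta(h)|\le P/(\pi|h|)$ for $h\neq0$. If the packing is feasible, then $g_\theta\equiv0$ for some $\theta$. Otherwise, $\sum_{h=1}^{P^3}|\hat g_\theta(h)|^2\ge1/(4P)$ for every $\theta$.*

Orthogonality alone would allow the total excess to concentrate in short peaks, which a plan could absorb cheaply. The next lemma supplies frequencies for which this cannot happen. Put $\alpha=\delta/10$.

**Lemma 4.** *There are constants $c>0$ and $\nu_0\ge2$ with the following property. For every power $\nu$ of $\nu_0$, one can construct in time polynomial in $\nu$ a set $S$ of $\nu$ integers in $[0,\nu^{1+\alpha})$ such that every $f(x)=\sum_{\sigma\in S}z_\sigma e(\sigma x)$ satisfies $|f|\ge\|f\|_2/2$ on a subset of $[0,1]$ of measure at least $c\,\nu^{-\alpha/4}$.*

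Both lemmas are proved in Appendix A.

### 7.2 The Instance

Take the least power $\nu$ of $\nu_0$ for which $\Gamma=\lceil\nu^\alpha\rceil$ exceeds both $P^{100}$ and a sufficiently large constant. Let $S$ be the set from Lemma 4. Define

$$R=\left\lceil(\nu\Gamma^3)^{1/\gamma}/\nu\right\rceil,\qquad m=24P\nu R,\qquad \varepsilon=m^{-\gamma},\qquad D=m^{\gamma/2-\delta}.$$

Let $Z$ be the least odd multiple of $R$ that is at least $\nu\Gamma^2$, and set

$$Y=\lceil m/Z\rceil,\qquad H=64YZ,\qquad\Delta=\frac1{\nu PH},\qquad u_\sigma=1+\frac\sigma Z\quad(\sigma\in S).$$

We have $\Gamma^3\le R\le2\nu^{1/2}\Gamma^{9/2}\le\nu\Gamma^2$, so $Z\le3\nu\Gamma^2\le m$. Also $\nu\Gamma^3\le m^\gamma\le48P\nu\Gamma^3$ and $m^\delta\ge(\Gamma/2)^{10}$. It follows that

$$\frac\sigma Z\le\frac1\Gamma,\qquad\varepsilon Z\le\frac3\Gamma,\qquad1\le D\le\frac{\sqrt\nu}\Gamma,\qquad m\le H\le128m. \tag{2}$$

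**Time periods.** For $d=1,\dots,YZ/R$, *day* $d$ is the interval $[16Rd,16R(d+1))$. Its *rush period* is $[t_d,t_d+2R)$, where $t_d=16Rd+8R$. All days end by $H/2$. We group them into $Y$ *seasons* of $Z/R$ consecutive days. We also divide the whole horizon into *slots* of length $\Delta$. Define the target load

$$A(t)=\nu|I|(3R+1)+\sum_{\sigma\in S}W(u_\sigma t)\le m,$$

and let $\bar A(t)$ be the maximum of $A$ over the slot containing $t$.

**Customers.** Let $Q=1$ and let travel costs equal travel times. There are three kinds of customers.

- *Main customers.* For each $(\sigma,i)\in S\times I$, there is one with $\tau=4R$, $u=u_\sigma$ and $I^0=C=8Ru_\sigma-3R-b_i/P$.
- *Pinned customers.* For each slot in a rush period, with midpoint $t$, there are $m-\bar A(t)$ with $\tau=\Delta/2$, $u=1/H$, $I^0=t/H$ and $C=1-t/H$.
- *Filler customers.* These have $\tau=\Delta/2$, $u=1/H$ and $I^0=C=1-\Delta/(2H)$.

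Every pinned or filler customer needs at least one visit. By Proposition 1, a single visit serves a pinned customer exactly when it contains the midpoint $t$, and its trip then covers the customer's slot. A filler customer can be served by a trip in any one slot.

The number of filler customers is $\lceil(mH-m-V_0)/\Delta\rceil$, where

$$V_0=8R\sum_{\text{main}}(uH-C)+\Delta\cdot\#\{\text{pinned}\}\le\frac{mH}2+\frac{mH}{32}.$$

The construction takes time polynomial in $P$, and the instance has the properties listed at the end of Theorem 2.

### 7.3 Analysis

**Proposition 6.** *If the packing is feasible, then there is a plan with $m$ vehicles.*

*Sketch of Proof.* Main customers receive their loads as early as possible before a rush period, and as late as possible after it. With the phases of Lemma 3, their load during the rush period is exactly $A$. The other customers fill the remaining slots. The full proof is in Appendix A. □

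Now consider any plan. For a main customer, let $\ell(t)$ be the total unused vehicle capacity of the visits that have ended by time $t$. We call this nondecreasing function the customer's *shortfall*.

Let $t$ lie in the rush period of day $d$, so that $t-\tau\le t_d\le t+\tau$. Put $x=u(t-\tau)+\ell(t_d)$. The tank starts full and cannot overflow, so at most $x$ visits have ended by $t-\tau$. It cannot run out, so the number of visits that have begun by $t+\tau$ is at least

$$u(t+\tau)-C+\ell(t_d)=x+3R+b_i/P .$$

For almost every such $t$, the customer's load is therefore at least

$$\lceil x+3R+b_i/P\rceil-\lfloor x\rfloor=3R+1+\psi_i(x).$$

Let $g_{\sigma,d}$ denote $g_\theta$ with $\theta_i=\ell_{\sigma,i}(t_d)-4Ru_\sigma$. Summing over the main customers shows that, almost everywhere in the rush period of day $d$, their load is at least

$$A(t)+F(t),\qquad\text{where }F(t)=\sum_{\sigma\in S}g_{\sigma,d}(u_\sigma t). \tag{3}$$

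**Lemma 5.** *Suppose that the packing is infeasible, and that the shortfalls of the main customers grow by at most $4000P\nu/\Gamma$ in total during some season. Then the integral of $F^+=\max\{F,0\}$ over the rush periods of that season is at least $Z\sqrt{\nu/\Gamma}$.*

*Sketch of Proof.* We isolate one harmonic of $F$ and freeze its coefficients at the start of the season. Lemmas 3 and 4 show that the frozen sum is large on a set of substantial measure. The growth of the shortfalls is too small to cancel it there. The full proof is in Appendix A. □

*Proof of Theorem 2.* If the packing is feasible, Proposition 6 gives the Yes case, because cost equals travel time.

Suppose that the packing is infeasible, but some plan has at most $m+D$ vehicles and cost at most $(1+\varepsilon)mH$. Its cost is also at most $(m+D)H$. A main customer receives at least $uH-C+\ell(H)$ visits. Call a pinned customer *moved* if it receives more than one. By the choice of the number of filler customers,

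$$8R\sum_{\text{main}}\ell(H)+\Delta\cdot\#\{\text{moved}\}\le m+H\min\{D,\varepsilon m\}\le2H\min\{D,\varepsilon m\}. \tag{4}$$

Let $U(t)$ be the number of moved customers whose slot contains $t$. During a rush period, the pinned customers have load at least $m-\bar A-U$. By (3), almost everywhere in the rush periods,

$$F\le D+U+(\bar A-A). \tag{5}$$

The function $A$ has at most $4\nu kH$ unit jumps, so $\int_0^H(\bar A-A)\le4$.

In some season, both the growth of the shortfalls and $\int U$ are at most three times their averages over the $Y$ seasons. By (4) and (2), the growth in this season is at most

$$\frac3Y\cdot\frac{2H\varepsilon m}{8R}=1152\,\varepsilon ZP\nu\le\frac{4000P\nu}\Gamma ,$$

and $\int U\le6HD/Y=384DZ$. Its rush periods have total length $2Z$. Hence (5) gives

$$\int F^+\le390DZ\le390Z\sqrt\nu/\Gamma .$$

For large $\Gamma$, this contradicts Lemma 5. □

## 8 Discussion and Future Research

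For large fleets, the CIRP-OB can be solved almost exactly. If $K$ and the input length are polynomial in $m$, then relative increases of $O(m^{-2/3}\log m)$ in the fleet and $m^{-2/3}$ in the cost suffice. The exponent for the fleet cannot be improved unless P = NP, or RP = NP for randomized algorithms. Feasibility of our plans rests on the visit inequalities alone, which is consistent with their importance in the experiments of Lagos et al. (2022). Our algorithm is meant to establish a guarantee, and we have not optimized or tested it.

Several questions remain. Our bounds agree in the exponent, but differ by a factor $\lambda m^\delta$. The hard instances for the exponent $1/3$ have tanks that hold roughly $m^{1/3}$ truckloads. When $C_i/Q$ is bounded and cost is unrestricted, polylogarithmically many spare vehicles might suffice.

Finally, the rounding uses the fact that one customer's feasibility can be described by counting visits. Routes with two stops destroy this description, because two customers then share a load. It would be interesting to know how many spare vehicles that setting requires.

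## Appendix A - Mathematical Proofs

*Proof of Proposition 1.* The largest possible $\rho_j$ are obtained by taking equality in the first two conditions of (1). Unrolling this recursion shows that (1) is solvable exactly when

$$v_l\le a+(l-1)q,\qquad v_l\le w_j+s+(l-j-1)q \tag{6}$$

for all $1\le l\le k+1$ and $1\le j<l$.

Suppose that $l-1$ visits begin before $t$ and $j$ visits end by $t'$. Then $l-1-j$ visits meet $(t',t)$. Also $t\le v_l$, and $w_j\le t'$ if $j\ge1$. Thus (6) and $a\le s$ imply $l-1-j\ge r(t',t)$. Conversely, $(0,v_l)$ meets at most $l-1$ visits, and $(w_j,v_l)$, if nonempty, meets at most $l-1-j$. So a covering list satisfies (6).

Now let the visits be disjoint, and take the largest $\rho_j$. For any feasible quantities, induction shows that the stock provided by the first $j$ visits runs out no later than $\rho_j$. So (1) is necessary.

If (1) holds, make deliveries during visit $j$ at the times $v_j,v_j+s,v_j+2s,\dots$ and at $w_j$. At each such time $t$, raise the run-out time to $\min\{\rho_j,t+s\}$. The visit delivers $u(\rho_j-\rho_{j-1})\in[0,Q]$, and the inventory stays in $[0,C]$ until $v_{j+1}\le\rho_j$. □

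*Proof of Proposition 2.* No visit of an optimal plan can be deleted. Each visit therefore meets a *tight* interval $(t',t)$, one that meets exactly $r(t',t)\ge1$ visits to that customer. Choose a minimal family of tight intervals that together meet all of the customer's visits. No member lies in the union of the others. So every point lies in at most two members, and at most one member starts at $0$.

A tight interval satisfies $r(t',t)\le(t-t')/\min\{s,q\}$, with $1$ added if $t'=0$. Hence the customer has at most $2K+1\le3K$ visits.

Now fix the vehicle itineraries. By (6), the visit times are subject only to difference constraints whose constants are multiples of $\bar n$. At most $\bar n$ of these are strict, namely the constraints $w_j<v_{j+1}$. A simple cycle of the constraint graph that contains a strict constraint has positive length, and hence length at least $\bar n$. Replacing the strict constraints by $w_j+1\le v_{j+1}$ therefore creates no negative cycle, and the system has an integer solution. □

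*Proof of Proposition 3.* We first solve $\mathrm{LP}(y)$. The cost of a schedule depends only on its number of visits $k$. It suffices to find, for each customer and each $k\le3K$, an integer schedule minimizing $\int yL_S$, if one exists. This leaves a linear program of polynomial size.

The objective $\sum_j\int_{v_j-\tau}^{w_j+\tau}y$ is separable and piecewise linear. Take an optimal schedule, and confine each variable to a linear piece containing its value. The other constraints are (6), $\tau\le v_j\le w_j\le H-\tau$, and $w_j+1\le v_{j+1}$. The resulting linear program has an optimal vertex, which is integral.

At this vertex, every variable is joined to a tight bound by a path of fewer than $2k$ tight difference constraints. Every visit time therefore has the form

$$t+k_1s+k_2q+k_3,\qquad k_1,k_2,k_3\in\mathbb Z\cap[-2k^2,2k^2].$$

Here $t$ is $a$, $H$, or $\pm\tau$ plus a breakpoint of $y$, where $0$ and $H$ count as breakpoints. There are polynomially many such times. The largest $\rho_j$ equals $a+jq$ or $w_l+s+(j-l)q$ for some $l\le j$, so it also has polynomially many possible values. Dynamic programming over the states $(j,w_j,\rho_j)$ finds the schedule.

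Next, let $\eta=1/(16\bar n^2)$ and $T=\lceil4\eta^{-1}\log_2H\rceil$. Start with $\Lambda_0=0$. In iteration $j=0,\dots,T-1$, solve $\mathrm{LP}(y_j)$ with $y_j=(1+\eta)^{\lfloor\Lambda_j\rfloor}$. If it is infeasible, then $\mathrm{OPT}(m)=\infty$. Otherwise, let $L_j\le\bar n$ be the fractional load of its solution, and set $\Lambda_{j+1}=\Lambda_j+L_j$. The number of breakpoints and all encoding lengths remain polynomial.

Put $\Phi_j=\int_0^H(1+\eta)^{\Lambda_j}$. For $0\le x\le\bar n$ we have $(1+\eta)^x\le1+\eta(1+\eta\bar n)x$. Also $y_j\le(1+\eta)^{\Lambda_j}\le(1+\eta)y_j$. The constraint of $\mathrm{LP}(y_j)$ then gives

$$\Phi_{j+1}\le\Phi_j\big(1+\eta(1+\eta)(1+\eta\bar n)m\big).$$

Since $\Lambda_T$ is constant between consecutive integers, $(1+\eta)^{\Lambda_T(t)}\le\Phi_T$ for every $t$. Using $\Phi_0=H$, $\ln(1+\eta)\ge\eta/(1+\eta)$ and $m\le\bar n$, we obtain

$$\frac{\Lambda_T(t)}T\le(1+\eta)^2(1+\eta\bar n)m+\frac{2\ln H}{\eta T}\le m+1 .$$

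The average of the $T$ solutions thus has load at most $m+1$ and cost at most $\mathrm{OPT}(m)$.

Suppose that this average uses $J$ schedules. Let $M$ be the least power of two that is at least $3KJ$. Round every weight down to a multiple of $1/M$, and give each customer's remaining weight to the cheapest of its schedules. The cost does not increase, and the load increases by at most $3KJ/M\le1$. Multiplying the weights by $M$ completes the proof. □

*Proof of Lemma 1.* We use the partial coloring lemma of Lovett and Meka (2015, Theorem 4 in the arXiv version). Let $x_0\in[-1,1]^{p'}$ and $0<\zeta<0.1$. Let vectors $z_l\in\mathbb R^{p'}$ have thresholds $\vartheta_l\ge0$ with $\sum_l\exp(-\vartheta_l^2/16)\le p'/16$. Then an algorithm that is polynomial in $p'$, the number of vectors and $1/\zeta$ finds, with probability at least $0.1$, a point $x\in[-1,1]^{p'}$ such that:

- $|\langle x-x_0,z_l\rangle|\le\vartheta_l\|z_l\|_2$ for all $l$;
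- at least half of the coordinates satisfy $|x_j|\ge1-\zeta$.

Take $\zeta=1/(20p)$ and start at $x=0$. In each phase, consider the $p'$ coordinates with $|x_j|<1-\zeta$. Cancel simultaneous opposite steps within each of their functions, and list the at most $bp'$ remaining steps in time order.

Let $b'$ be the least power of two that is at least $64b$. For $d=0,\dots,\log_2b'$, cut the list into consecutive ranges of $b'2^{-d}$ steps, ignoring an incomplete last range. There are at most $2^dp'/64$ ranges at level $d$. For each range, let $z$ be the vector of net changes of the functions over that range. Then $\|z\|_\infty\le2$ and $\|z\|_1\le b'2^{-d}$, so $\|z\|_2^2\le2b'2^{-d}$.

Give level $d$ the threshold $4\sqrt{2d}$. The hypothesis holds because $\frac{p'}{64}\sum_{d\ge0}2^d\exp(-2d)\le\frac{p'}{16}$. Every prefix of the list is a disjoint union of ranges of level $0$ and at most one range of each other level. During the phase, $\sum_jx_j\varphi_j(t)$ therefore changes by at most

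$$\sum_{d\ge1}4\sqrt{2d}\,\sqrt{2b'2^{-d}}=O(\sqrt b).$$

After $O(\log2p)$ phases, every coordinate is within $\zeta$ of $\pm1$. Rounding to the nearest sign changes the sum by at most $1$. □

*Proof of Lemma 2.* Take the largest $\rho_j$ in (1), which are integers. For an overlapping pair $j,j+1$, put $x=\min\{w_j,\rho_j\}$. Since $v_{j+1}\le x\le w_j$, the point $x$ lies in both visits.

If $x<\rho_j$ and $x<H-\tau$, then $x=w_j$. Replace visit $j+1$ by $[x+\frac13,\max\{w_{j+1},x+\frac13\}]$. Conditions (1) remain valid.

Otherwise, $x=\rho_j>v_j$ or $x=H-\tau$, and in both cases $x\ge\tau+1$. Replace the two visits by

$$[\min\{v_j,x-\tfrac13\},\ x-\tfrac13]\qquad\text{and}\qquad[x,w_{j+1}],$$

and replace $\rho_j$ by $\rho_j'=\min\{\rho_j,x-\frac13+s\}\ge x$. The only condition left to check is $\rho_{j+1}\le\rho_j'+q$. If $x=\rho_j$, then $\rho_j'=\rho_j$. If $x=H-\tau$, then $\rho_{j+1}\le\min\{\rho_j+q,x+s\}\le\rho_j'+q$, since $q\ge1$.

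A correction leaves $\rho_{j-1}$ and $\rho_{j+1}$ unchanged, so different pairs can be treated independently. Visits that were disjoint were at distance at least $1$, and they remain disjoint. □

*Proof of Lemma 3.* The function $g_\theta$ has mean zero and is a signed sum of at most $P$ indicators of arcs. This gives the bounds on its coefficients. A feasible packing lets the arcs tile the windows, so that $g_\theta\equiv0$.

Suppose that $g_\theta(x+l/P)=0$ for some $x$ and all $l=0,\dots,P-1$. Arc $i$ contains $b_i$ cyclically consecutive points of this grid. Each window contains $\beta$ of them and is followed by a point outside all windows. The arcs therefore partition the points of each window, and the packing is feasible.

If the packing is infeasible, it follows that $\int_0^1g_\theta^2\ge1/P$, since $g_\theta$ is integer valued. The frequencies $|h|>P^3$ contribute at most $2P^2/(\pi^2P^3)\le1/(2P)$ to Parseval's identity. The claim follows because $|\hat g_\theta(-h)|=|\hat g_\theta(h)|$. □

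*Proof of Lemma 4.* Let $p=2+2\alpha$. Bourgain (1989, Theorem 1) gives a constant $\Lambda_p$ with the following property. Any $M_0$ orthogonal functions bounded by $1$ on a probability space contain a subfamily of size at least $M_0^{2/p}$ on which $\|\sum_jz_j\phi_j\|_p\le\Lambda_p(\sum_j|z_j|^2)^{1/2}$ for all scalars $z_j$.

Apply this to the characters of $\mathbb Z/M_0\mathbb Z$, obtaining $S_1\subseteq\{0,\dots,M_0-1\}$ of size $\nu_0$. Fix the constant $M_0$ so large that $\nu_0\ge2$ and $\Lambda_p^{2p/(p-2)}\le\nu_0^{\alpha/4}$. Let $S_j$ consist of the integers with $j$ base-$M_0$ digits, all in $S_1$. It has $\nu=\nu_0^j$ elements, all less than $M_0^j\le\nu^{1+\alpha}$.

A function $f$ with frequencies in $S_j$ can be written as $f(x)=\sum_{\sigma\in S_1}e(\sigma x)f_\sigma(M_0x)$, where each $f_\sigma$ has frequencies in $S_{j-1}$. By the choice of $S_1$,

$$\frac1{M_0}\sum_{l=0}^{M_0-1}|f(x+l/M_0)|^p\le\Lambda_p^p\Big(\sum_\sigma|f_\sigma(M_0x)|^2\Big)^{p/2}.$$

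Integrating and applying Minkowski's inequality gives $\|f\|_p^2\le\Lambda_p^2\sum_\sigma\|f_\sigma\|_p^2$. By induction, $\|f\|_p\le\Lambda_p^j\|f\|_2$.

Let $\mu$ be the measure of the set where $|f|\ge\|f\|_2/2$. Hölder's inequality gives $\frac34\|f\|_2^2\le\|f\|_p^2\,\mu^{1-2/p}$. Hence $\mu\ge(3/4)^{p/(p-2)}\nu^{-\alpha/4}$. □

*Proof of Proposition 6.* Take $\theta$ with $g_\theta\equiv0$. For main customer $(\sigma,i)$, choose $\ell_0\in[0,1)$ with $\ell_0-u\tau\equiv\theta_i\pmod1$. Put $\omega=(C-1)/u$, so that $4R\le\omega<6R$. Define

$$x_j=(j-\ell_0)/u\in(0,H-\omega),\qquad j=1,\dots,\lceil uH-C+\ell_0\rceil .$$

Define $\phi$ on $[0,H-\omega]$ by linear interpolation between the following values:

- $\phi(x)=x$ on every interval $[t_d-4R,\ t_d-2R]$, and at $x=H-\omega$;
- $\phi(x)=x+\omega$ on every interval $[t_d+4R-\omega,\ t_d+6R-\omega]$, and at $x=0$.

The function $\phi$ is strictly increasing, satisfies $x\le\phi(x)\le x+\omega$, and takes values in $[\tau,H-\tau]$. Visit the customer at the times $\phi(x_j)$, without waiting. Conditions (1) hold with $\rho_j=(j-\ell_0+C)/u$, so this is a schedule.

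For $t$ in a rush period, trip $j$ is in progress exactly when $t-\tau<x_j\le t+\tau-\omega$. With $x=u(t-\tau)+\ell_0$, the number of such trips is

$$\lfloor x+3R+1+b_i/P\rfloor-\lfloor x\rfloor=3R+1+\psi_i(u_\sigma t+\theta_i).$$

The main customers therefore have load exactly $A(t)$ during rush periods. At any time, each has load at most $u(8R+\omega)+1\le22R$, so their total load is at most $m$. Serve each pinned customer in its own slot. The load remains at most $m$.

A main customer has at most $uH-C+2\le2H$ trips, and each meets at most $8R/\Delta+1$ slots. Summing $\Delta$ times the maximum load over all slots therefore gives at most

$$V_0+\nu P(16R+2H\Delta)\le V_0+m-\Delta .$$

The filler customers need total time at most $mH-m-V_0+\Delta$. They can therefore be assigned to slots without raising the load above $m$. □

*Proof of Lemma 5.* Let $d_0$ be the first day of the season. By Lemma 3, some $h\in\{1,\dots,P^3\}$ satisfies

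$$\sum_{\sigma\in S}|\hat g_{\sigma,d_0}(h)|^2\ge\frac\nu{4P^4}. \tag{7}$$

Let $\mathcal T$ be the union of the intervals $[t_d,t_d+R)$ over the days of the season. Since $Z/R$ is odd, the numbers $16d+8$ run through all residues modulo $Z/R$. Thus $\mathcal T$ covers the circle $\mathbb R/Z\mathbb Z$ exactly once.

*Step 1: isolating a harmonic.* Let $r_0=\lceil4/\alpha\rceil+1\le R$, and let $\kappa$ be the $r_0$-fold convolution of $\mathbf 1_{[0,1]}$. It is a probability density on $[0,r_0]$. Its transform $\tilde\kappa(\xi)=\int\kappa(y)e(\xi y)\,dy$ has modulus $|\sin(\pi\xi)/(\pi\xi)|^{r_0}$.

For $t\in\mathcal T$ in day $d$, the interval $[t,t+r_0]$ lies in the rush period. For $j\in\{0,h\}$, define

$$J_j(t)=\int\kappa(y)F(t+y)\,e(-j(t+y))\,dy=\sum_{\sigma}\sum_{l\ne0}\hat g_{\sigma,d}(l)\,\tilde\kappa(lu_\sigma-j)\,e((lu_\sigma-j)t).$$

Consider a term with $l\ne j$, and put $\xi=l-j+l\sigma/Z$. We have $|l|\le(h+1)|l-j|$, $\sigma/Z\le1/\Gamma$ and $2h+2\le\sqrt\Gamma$. Hence

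$$|\xi|\ge\frac{|l|}{2h+2},\qquad|\sin\pi\xi|\le\min\Big\{1,\frac{\pi|l|}\Gamma\Big\}.$$

It follows that

$$|\tilde\kappa(\xi)|\le\frac{h+1}{|l|}\,\Gamma^{-(r_0-1)/2}\le\frac{h+1}{|l|\,\nu^2}.$$

By Lemma 3, the terms with $l\ne j$ sum to $O(P^4/\nu)\le1$ in absolute value. So $|J_0|\le1$ and $|J_h-G|\le1$, where

$$G(t)=\sum_\sigma z_\sigma(t)\,e(h\sigma t/Z),\qquad z_\sigma(t)=\hat g_{\sigma,d}(h)\,\tilde\kappa(h\sigma/Z)\ \text{ throughout day }d .$$

Since $|F|=2F^+-F$, we obtain $|G(t)|\le2\int\kappa(y)F^+(t+y)\,dy+2$. Integrating over $\mathcal T$ gives

$$\int_{\mathcal T}|G|\le2\int_{\text{rush}}F^++2Z . \tag{8}$$

*Step 2: the frozen sum.* Let $z_\sigma^0$ be the value of $z_\sigma$ on day $d_0$. Put $f(x)=\sum_\sigma z_\sigma^0e(\sigma x)$ and $G_0(t)=f(ht/Z)$. Since $h\sigma/Z\le\Gamma^{-1/2}$, we have $|\tilde\kappa(h\sigma/Z)|\ge1/2$. By (7), $\|f\|_2\ge\sqrt\nu/(4P^2)$.

The distribution of $G_0$ on $\mathcal T$ is that of $f$ on $[0,1]$. By Lemma 4, $|G_0|\ge\|f\|_2/2$ on a subset of $\mathcal T$ of measure at least $cZ\Gamma^{-1/4}$.

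*Step 3: the drift.* Let $V_\sigma$ be the growth of $\sum_i\ell_{\sigma,i}$ during the season, and put $y_\sigma=z_\sigma-z_\sigma^0$. Shifting an arc by $x$ changes its indicator by at most $2|x|$ in $L^1$. Hence $y_\sigma$ is a step function that starts at $0$ and has total variation at most $2V_\sigma$. Also $|y_\sigma|\le P$. The season has length $16Z$, so $\int|y_\sigma|^2\le32ZPV_\sigma$.

For $\sigma\ne\sigma'$, the product $y_\sigma\bar y_{\sigma'}$ starts at $0$ and has variation at most $2P(V_\sigma+V_{\sigma'})$. The integral of $e(h(\sigma-\sigma')t/Z)$ over any interval has modulus at most $Z/|\sigma-\sigma'|$. Writing the product as a sum of steps gives

$$\left|\int y_\sigma\bar y_{\sigma'}\,e(h(\sigma-\sigma')t/Z)\,dt\right|\le\frac{2PZ(V_\sigma+V_{\sigma'})}{|\sigma-\sigma'|},$$

where the integral is over the season. The elements of $S$ are distinct integers, so summing over all pairs yields

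$$\int|G-G_0|^2=O\Big(ZP\log\nu\sum_\sigma V_\sigma\Big)=O\Big(\frac{ZP^2\nu\log\nu}\Gamma\Big).$$

By Chebyshev's inequality, $|G-G_0|>\|f\|_2/4$ only on a set of measure $O(ZP^6\log\nu/\Gamma)$. Since $P\le\Gamma^{1/100}$ and $\log\nu=O(\log\Gamma)$, this measure is less than $\frac c2Z\Gamma^{-1/4}$ for large $\Gamma$.

Combining Steps 2 and 3,

$$\int_{\mathcal T}|G|\ge\frac c2\,Z\,\Gamma^{-1/4}\cdot\frac{\sqrt\nu}{16P^2}.$$

By (8), $\int_{\text{rush}}F^+\ge Z\sqrt{\nu/\Gamma}$ for large $\Gamma$. □
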